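\documentclass[11pt,reqno]{amsproc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Ft}{\widetilde{\mathbf F}}
\newcommand{\F}{\mathbf F}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Newton's Method for Optimal Transport on Graphs]
{A Short Convergence Proof of Newton's Method for Optimal Transport on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Chen, Cui, Dieci and
Zhou that Newton's method, applied to the exactly integrated Wasserstein
geodesic equations on a graph, is locally quadratically convergent. Earlier
proofs work through the block structure of the Jacobian. We instead compare a
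trial vector with the true trajectory issuing from its first time node. The
triangle inequality then shows that the residual bounds the error, and the
theorem follows without computing any entry of the Jacobian. The proof is valid
for every time step. For smooth weights, the same inequality also gives a
convergence radius independent of the time step and an error bound for the
left-rectangle scheme.
\end{abstract}

\maketitle

\section{Introduction}

Benamou and Brenier \cite{BB} described optimal transport (OT) as the search for
a path of densities with the least kinetic energy. Counterparts on finite graphs
were introduced by Maas \cite{Maas}, Mielke \cite{Mielke}, and Chow, Huang, Li
and Zhou \cite{CHLZ}. On a graph, a geodesic with positive densities solves a
two-point boundary value problem for a system of ordinary differential
equations.

Chen, Cui, Dieci and Zhou \cite{CCDZ} keep only the velocities on a spanning
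tree and apply Newton's method to the values of the solution on a time grid.
Their main result \cite[Theorem~3.1]{CCDZ} concerns the residual $\Ft$ obtained
by exact integration between grid points. It states that the iteration converges
locally and quadratically to the sampled geodesic $\bar x$, provided that the
terminal density has an invertible derivative with respect to the initial
velocity.

The proofs that we know all analyze the blocks of the Jacobian of $\Ft$. In
\cite{CCDZ}, this matrix is compared with the Jacobian of the left-rectangle
scheme and reduced by two applications of the implicit function theorem and two
Schur complements. The closest earlier result, due to Cui, Dieci and Zhou
\cite[Theorem~3.1]{CDZ}, treats lattice graphs by a block determinant formula.
Both arguments take the time step small. Since $\Ft$ is a multiple shooting
residual, the classical condensing argument also applies; see
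\cite[Section~7.3.5]{SB} and \cite[Chapter~4]{AMR}. This is the shortest of the
three. One writes out the block rows of the Jacobian, solves the resulting
linear recursion (or just its homogeneous version), and uses the chain rule to
identify a product of transition matrices with the derivative in the hypothesis.

We replace all of this linear algebra by a direct proof of the inequality
\begin{equation}\label{eq:intro}
\|x-\bar x\|\le\kappa\,\|\Ft(x)\|\qquad\text{for $x$ near $\bar x$.}
\end{equation}
A vector with a small residual stays close to a true trajectory. That trajectory
almost reaches the target density, so it has almost the correct initial velocity
and stays close to the geodesic. This proves \eqref{eq:intro}, and a map
satisfying \eqref{eq:intro} has an injective derivative at $\bar x$. No formula
for the Jacobian, linearized dynamics or product of transition matrices is
needed.

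The ingredients are classical, and our contribution is the way they are
combined. The comparison with a true trajectory is the usual error accumulation
estimate for one-step methods \cite{HNW}; here it serves as a nonlinear
substitute for condensing. Property \eqref{eq:intro} is known as strong metric
subregularity, and its relation to injectivity of the derivative is recorded in
\cite[Proposition~1.2]{CDK}. The last lines of our proof are the standard Newton
estimate \cite{OR}. Keller \cite{Keller} deduces nonlinear stability of a scheme
from stability of its linearization, whereas we argue in the opposite direction.
All of these steps are proved below.

Section~\ref{sec:setting} sets up the equations and the iteration.
Section~\ref{sec:properties} proves the theorem and then tracks the dependence
of the constants on the time step. Appendix~\ref{sec:smooth} shows that the
smoothness used implicitly in \cite{CCDZ} cannot simply be omitted.

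\section{Newton's iteration on graphs}\label{sec:setting}

In this section, we recall the setting of \cite{CCDZ} and group its unknowns by
time level.

\subsection{The geodesic equations on a graph}

Let $G=(V,E,\Omega)$ be a connected simple graph with $V=\{1,\dots,N\}$,
symmetric edge weights $\omega_{ij}>0$ and neighbor sets $\mathcal N(i)$. Put
$n=N-1$. Let $\theta_{ij}(\rho)=\theta(\rho_i,\rho_j)$, where the weight
function $\theta$ is positively $1$-homogeneous and lies between the minimum and
the maximum of its arguments. We identify a probability density with
$\rho=(\rho_i)_{i\le n}\in\R^n$ and set $\rho_N=1-\sum_{i\le n}\rho_i$.

Fix an oriented spanning tree $T=(V,E_T)$. Any $v=(v_f)_{f\in E_T}\in\R^n$ has
the form $v_{i,j}=\sqrt{\omega_{ij}}\,(S_j-S_i)$ for a potential $S$ that is
unique up to a constant: choose $S$ at a root and proceed along the tree. The
same formula defines $v_{i,j}$ on every edge of $G$ as a linear function of $v$.
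The reduced geodesic equations are
\begin{equation}\label{eq:geodesic}
\begin{aligned}
\dot\rho_i&=-\sum_{j\in\mathcal N(i)}\sqrt{\omega_{ij}}\,v_{i,j}\,\theta_{ij}(\rho),
&&i\le n,\\
\dot v_{i,j}&=\frac{\sqrt{\omega_{ij}}}{2}
\Bigl(\sum_{k\in\mathcal N(i)}v_{k,i}^2\frac{\partial\theta_{ik}}{\partial\rho_i}
-\sum_{k\in\mathcal N(j)}v_{k,j}^2\frac{\partial\theta_{jk}}{\partial\rho_j}\Bigr),
&&(i,j)\in E_T,
\end{aligned}
\end{equation}
with boundary conditions $\rho(0)=\mu$ and $\rho(1)=\nu$.

We write \eqref{eq:geodesic} as $\dot z=g(z)$, where $z=(\rho,v)$ ranges over
the open subset of $\R^{2n}$ on which $\rho_1,\dots,\rho_N>0$. Let $\varphi_t$
be its flow, and define
\[
R(w):=\text{the density component of }\varphi_1(\mu,w).
\]
Thus $R'$ is the $n\times n$ matrix $\partial\rho(1)/\partial v(0)$.

\subsection{The residuals and the Newton scheme}

Let $M\ge1$, $\tau=1/M$ and $t_m=(m-1)\tau$. The unknown is
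\[
x=(z^1,\dots,z^{M+1}),\qquad z^m=(\rho^m,v^m),\qquad
\rho^1=\mu,\quad\rho^{M+1}=\nu.
\]
The letter $x$ always denotes a point of this affine space, which has dimension
$2nM$. Its space of directions is denoted by $X$. For any finite sequence of
vectors, $\|\cdot\|$ is the largest of their Euclidean norms $|\cdot|$.

Exact integration and the left-rectangle rule give, respectively, the residuals
\begin{equation}\label{eq:residual}
\Ft(x)=\bigl(z^{m+1}-\varphi_\tau(z^m)\bigr)_{m=1}^{M},\qquad
\F(x)=\bigl(z^{m+1}-z^m-\tau g(z^m)\bigr)_{m=1}^{M},
\end{equation}
both with values in $\R^{2nM}$. Since
$\varphi_\tau(z)=z+\int_0^\tau g(\varphi_t(z))\,dt$, these are the residuals of
\cite{CCDZ} up to the order of the equations and unknowns, which does not affect
Newton's method. With $J(x)\colon X\to\R^{2nM}$ the derivative of $\Ft$, the
iteration is
\begin{equation}\label{eq:newton}
x^{(k+1)}=x^{(k)}-J(x^{(k)})^{-1}\,\Ft(x^{(k)}).
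\end{equation}
A solution $\bar z$ of the boundary value problem gives a zero
$\bar x=(\bar z^m)_{m=1}^{M+1}$ of $\Ft$, where
$\bar z^m=(\bar\rho^m,\bar v^m):=\bar z(t_m)$.

\begin{remark}[Smoothness convention]\label{rem:smooth}
Throughout Section~\ref{sec:properties}, $\Ft$ is understood to be defined near
$\bar x$ and to have a Lipschitz derivative there. This is implicit in
\cite[Theorem~3.1]{CCDZ}, whose proof invokes the same Lipschitz property. It
holds automatically if $\theta$ is $C^3$ on $(0,\infty)^2$, as for the
arithmetic, logarithmic, geometric and harmonic means. Indeed, $g$ is then
$C^2$, and the flow of a $C^2$ vector field is a $C^2$ function of $(t,z)$ on an
open domain \cite[Theorem~6.1]{Teschl}.
\end{remark}

\section{Properties of the Newton iteration}\label{sec:properties}

In this section, we prove the convergence theorem and then read off the
numerical integration error from its proof.

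\subsection{Quadratic convergence}

The following is \cite[Theorem~3.1]{CCDZ}. The uniqueness of the solution of the
boundary value problem, which is assumed there, is not needed.

\begin{theorem}\label{thm:main}
Let $\bar z=(\bar\rho,\bar v)\in C^1([0,1];\R^{2n})$ solve \eqref{eq:geodesic}
with $\bar\rho(0)=\mu$, $\bar\rho(1)=\nu$ and $\bar\rho_i(t)\ge c>0$ for all
$i\le N$ and $t\in[0,1]$. Suppose that $R'(\bar v(0))$ is invertible, and let
$M\ge1$ be arbitrary. Then there are $\eta,C>0$ such that, whenever
$\|x^{(0)}-\bar x\|\le\eta$, the iterates \eqref{eq:newton} are well defined,
have positive densities, converge to $\bar x$, and satisfy
\begin{equation}\label{eq:quadratic}
\|x^{(k+1)}-\bar x\|\le C\,\|x^{(k)}-\bar x\|^2,\qquad k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Since $\Ft$ is Lipschitz near $\bar x$, there is a common Lipschitz constant
$\lambda\ge1$ for $\varphi_\tau(\mu,\cdot)$ near $\bar v^1$ and for
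$\varphi_\tau$ near each of $\bar z^2,\dots,\bar z^M$. Put $\alpha=\lambda^M$
and $\beta=2|R'(\bar v^1)^{-1}|$. As $R(\bar v^1)=\nu$, the definition of the
derivative gives
\begin{equation}\label{eq:shoot}
|w-\bar v^1|\le\beta\,|R(w)-\nu|\qquad\text{for $w$ near $\bar v^1$.}
\end{equation}

\emph{The residual bounds the error.} For $x$ near $\bar x$, let $y$ be the true
trajectory through its first node: $y^1=z^1=(\mu,v^1)$ and
$y^{m+1}=\varphi_\tau(y^m)$. By induction on $m$, it is well defined and
$|y^m-\bar z^m|\le\lambda^{m-1}|v^1-\bar v^1|$. The last density of $y$ is
$R(v^1)$ and that of $x$ is $\nu$, so
\[
\|y-\bar x\|\le\alpha\,|v^1-\bar v^1|\le\alpha\beta\,|R(v^1)-\nu|
\le\alpha\beta\,\|x-y\|.
\]
Moreover, $z^1=y^1$ and $|z^{m+1}-y^{m+1}|\le\|\Ft(x)\|+\lambda|z^m-y^m|$, whence
$\|x-y\|\le M\alpha\|\Ft(x)\|$. By the triangle inequality,
\begin{equation}\label{eq:bound}
\|x-\bar x\|\le\kappa\,\|\Ft(x)\|,\qquad\kappa:=M\alpha(1+\alpha\beta).
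\end{equation}

\emph{The Newton step.} Let $L$ be a Lipschitz constant of $J$ near $\bar x$.
Choose $\eta>0$ with $2\kappa L\eta\le1$, so small that this Lipschitz bound,
\eqref{eq:bound} and positivity of the densities hold on the ball
$\|x-\bar x\|\le\eta$. Let $x$ be in this ball and $\xi\in X$. Applying
\eqref{eq:bound} at $\bar x+s\xi$, dividing by $s$ and letting $s\downarrow0$,
we get
\[
\|\xi\|\le\kappa\,\|J(\bar x)\xi\|\le\kappa\,\|J(x)\xi\|+\tfrac12\|\xi\|.
\]
Hence the square matrix $J(x)$ is invertible, and $\|J(x)^{-1}\|\le2\kappa$.
With $e=x-\bar x$, the Newton update $x^+$ of $x$ therefore satisfies
\[
\|x^+-\bar x\|
=\Bigl\|J(x)^{-1}\int_0^1\bigl(J(x)-J(\bar x+se)\bigr)e\,ds\Bigr\|
\le\kappa L\,\|e\|^2\le\tfrac12\|e\|.
\]
So the iterates stay in the ball, converge to $\bar x$, and satisfy
\eqref{eq:quadratic} with $C=\kappa L$.
\end{proof}

\subsection{Dependence on the time step and integration error}

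The proof of the theorem is complete. Its constants are explicit, and this gives
a further result, of the type obtained for difference schemes in \cite{Keller}.

\begin{proposition}\label{prop:uniform}
In Theorem~\ref{thm:main}, suppose that $\theta$ is $C^3$ on $(0,\infty)^2$.
Then $\eta$ and $C$ can be chosen independently of $M$, and so that
$\|x-\bar x\|\le\eta$ implies
\begin{equation}\label{eq:error}
\|x-\bar x\|\le C\tau^{-1}\|\Ft(x)\|
\qquad\text{and}\qquad
\|x-\bar x\|\le C\bigl(\tau+\tau^{-1}\|\F(x)\|\bigr).
\end{equation}
\end{proposition}

\begin{proof}
The domain of the flow is open, so for some $r>0$ it contains the compact set
\[
\bigl\{(t,z):\ 0\le t\le1,\ |z-\bar z(s)|\le r\text{ for some }s\in[0,1-t]\bigr\}.
\]
Let $\Lambda$ bound the first and second derivatives of
$(t,z)\mapsto g(\varphi_t(z))$ on this set. For $m\le M$ and
$|z-\bar z^m|\le r$, the identity
$\varphi_\tau(z)=z+\int_0^\tau g(\varphi_t(z))\,dt$ gives
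\[
|D\varphi_\tau(z)|\le1+\Lambda\tau,\qquad
|D^2\varphi_\tau(z)|\le\Lambda\tau,\qquad
|\varphi_\tau(z)-z-\tau g(z)|\le\Lambda\tau^2.
\]
In the proof of Theorem~\ref{thm:main} we may thus take $\lambda=1+\Lambda\tau$
and $L=\Lambda\tau$. Then $\alpha\le e^\Lambda$, $\kappa\le\kappa_0/\tau$ and
$\kappa L\le\kappa_0\Lambda$, where $\kappa_0=e^\Lambda(1+\beta e^\Lambda)$.
That proof applies as soon as $e^\Lambda\eta\le r$, $2\kappa_0\Lambda\eta\le1$,
and \eqref{eq:shoot} holds for $|w-\bar v(0)|\le\eta$. None of these conditions
involves $M$. Finally, \eqref{eq:error} follows from \eqref{eq:bound} and
$\|\Ft(x)-\F(x)\|\le\Lambda\tau^2$, and $C=\kappa_0\max\{1,\Lambda\}$ serves in
all the estimates.
\end{proof}

\begin{remark}
Suppose that $x$ and $x'$ lie in this ball and pass the stopping tests
$\|\F(x)\|<\epsilon$ and $\|\Ft(x')\|<\epsilon$. Then \eqref{eq:error} gives
$\|x-x'\|\le C(\tau+2\epsilon\tau^{-1})$. For outputs in the ball, this is the
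estimate of \cite[Proposition~3.2]{CCDZ}.
\end{remark}

\section{Conclusion}

We derived the convergence theorem of \cite{CCDZ} from the single inequality
\eqref{eq:bound}, which comes from comparing a trial vector with a true
trajectory. The argument places no restriction on the time step, and it uses the
graph only to obtain as many independent velocities as independent densities. We
have not treated the upwind weight of \cite[Appendix~A]{CCDZ}, whose residual
need not be differentiable.

\appendix

\section{The role of the smoothness convention}\label{sec:smooth}

In this appendix, we give an example in which $\Ft$ is only $C^1$, every other
hypothesis of Theorem~\ref{thm:main} holds, and \eqref{eq:quadratic} fails. It
is not used in the proofs above.

Take $N=2$, $\omega_{12}=1$, $M=1$, $\mu_1=\frac14$ and $\nu_1=\frac12$. Define
\[
q(\rho)=1+\bigl|\rho-\tfrac12\bigr|^{3/2},\qquad
\theta(a,b)=\frac{a+b}{2}\,q\Bigl(\frac{a}{a+b}\Bigr)^{-2},\qquad
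\theta(0,0)=0.
\]
This weight is symmetric, $1$-homogeneous and $C^1$ on $(0,\infty)^2$. It lies
between $\min\{a,b\}$ and $\max\{a,b\}$ because
$\frac12-|\rho-\frac12|\le\frac12q(\rho)^{-2}\le\frac12$ on $[0,1]$. With
$\rho=\rho_1$ and $v=v_{2,1}$, system \eqref{eq:geodesic} becomes
\[
\dot\rho=\frac{v}{2q(\rho)^2},\qquad
\dot v=\frac{v^2q'(\rho)}{2q(\rho)^3}.
\]
The ratio $v/q(\rho)$ is conserved and $q(\frac14)=\frac98$. Hence the solution
starting at $(\frac14,w)$ is unique and is given by
\[
\int_{1/4}^{\rho(t)}q(s)\,ds=\tfrac49\,wt,\qquad
v(t)=\tfrac89\,w\,q(\rho(t)).
\]
It follows that $R$ is $C^2$, with $R'=4/(9q(R))>0$. The boundary value problem
has exactly one solution. Its initial velocity $\bar w$ is positive, and both of
its densities are at least $\frac14$. The residual is the $C^1$ map
\[
\Ft(v^1,v^2)=\bigl(\tfrac12-R(v^1),\ v^2-P(v^1)\bigr),\qquad
P(w):=\tfrac89\,w\,q(R(w)).
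\]

As $\epsilon\downarrow0$, we have
$R(\bar w+\epsilon)=\frac12+\frac49\epsilon+\mathcal O(\epsilon^2)$. With
$\gamma=\frac89(\frac49)^{3/2}\bar w>0$, this gives
\begin{align*}
P(\bar w+\epsilon)&=P(\bar w)+\tfrac89\epsilon+\gamma\epsilon^{3/2}
+\mathcal O(\epsilon^{5/2}),\\
P'(\bar w+\epsilon)&=\tfrac89+\tfrac32\gamma\epsilon^{1/2}
+\mathcal O(\epsilon^{3/2}).
\end{align*}
Start Newton's method at $x^{(0)}=\bar x+(\epsilon,0)$. Since $R$ is $C^2$ and
$R'>0$, the first component of $x^{(1)}$ is $\bar w+\mathcal O(\epsilon^2)$. The
second component is therefore
\[
P(\bar w+\epsilon)-\epsilon P'(\bar w+\epsilon)+\mathcal O(\epsilon^2)
=P(\bar w)-\tfrac12\gamma\epsilon^{3/2}+\mathcal O(\epsilon^2).
\]
Thus $\|x^{(1)}-\bar x\|/\|x^{(0)}-\bar x\|^2\to\infty$, and
\eqref{eq:quadratic} holds for no choice of $\eta$ and $C$.

\end{document}
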